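# Sharp conditions on the lag weights in distance covariance tests for long-range dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken and Dehling test independence of two long-range dependent time series by a sum of empirical distance cross-covariances with summable weights $a_h$. We determine how far summability can be relaxed for non-negative weights. The series are subordinated to Gaussian processes with covariances of order $k^{-D_\xi}$ and $k^{-D_\eta}$, where $\delta=D_\xi+D_\eta-1>0$, and with matching lower bounds on their spectral densities. Under first moments alone, summability cannot be relaxed at all. Under second moments and Hermite rank one, and with a data-driven centring, the exact condition is finiteness of the energy $\mathcal E(a)=\sum a_ha_{h'}(1+|h-h'|)^{-2\delta}$. This follows from an approximation of the null distribution that is uniform over all weights on $o(n)$ lags. For equal weights on a growing number of lags, the limit changes from normal to Rosenblatt when $D_\xi+D_\eta$ falls below $3/2$. No other test avoids the energy: for known strictly increasing transformations, jointly Gaussian latent alternatives and arbitrary weights on the first $n/9$ lags, the smallest uniformly detectable value of the weighted distance covariance is of exact order $\sqrt{\mathcal E(a)}/n$.

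## 1 Introduction

Suppose that two stationary time series $(X_i)$ and $(Y_i)$ are observed at times $1,\dots,n$, and that we want to decide whether they are independent. Dependence may occur at any lag, so a test has to combine evidence from many lags. This paper asks how much weight can be given to distant lags when both series are long-range dependent.

The distance covariance of Székely, Rizzo and Bakirov (2007), applied at lag $h$, is
$$\operatorname{dcov}(h)=\iint\big|\mathrm Ee^{\mathrm i(sX_1+tY_{1+h})}-\mathrm Ee^{\mathrm isX_1}\,\mathrm Ee^{\mathrm itY_1}\big|^2\,\frac{ds\,dt}{s^2t^2}.$$
It vanishes exactly when $X_1$ and $Y_{1+h}$ are independent. Betken and Dehling (2021) base a test on $n\sum_ha_h\operatorname{dcov}_n(h)$, where $\operatorname{dcov}_n$ is an empirical version. Their Theorem 2.3 gives its null limit for subordinated Gaussian series with finite first moments and memory parameters $D_\xi,D_\eta\in(1/2,1)$, provided that $\sum|a_h|<\infty$. Such weights are essentially concentrated on finitely many lags.

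Under weak dependence, much flatter weights are common. Hong (1996) extends the test of Haugh (1976) to a growing number of lags and obtains a normal limit. Normal limits also hold for weakly dependent functional series (Horváth and Rice, 2015) and for auto-distance covariances of independent data (Fokianos and Pitsillou, 2017). Shao (2009) allows long memory, but works with linear processes and standardizes by fitted spectral densities, which removes the memory. Betken, Dehling and Kroll (2021) bootstrap the distance covariance at a fixed lag under mixing. Düker and Zoubouloglou (2024) and Düker, Ruiz-Medina and Zoubouloglou (2026) prove limit theorems for sums of a fixed Hilbert space-valued function of a Gaussian process. None of these results covers a growing number of distance cross-covariances under long memory.

We show that the problem is governed by the discrete Riesz energy
$$\mathcal E(a)=\sum_{h,h'}\frac{a_ha_{h'}}{(1+|h-h'|)^{2\delta}},\qquad \delta=D_\xi+D_\eta-1 .$$
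All weights are non-negative, and all results assume $\delta>0$, asymptotically pure power covariances and a spectral lower bound (Assumption 1).

1. With second moments and Hermite rank one, a suitably centred statistic is approximated by a Gaussian quadratic form with variance of order $\mathcal E(a)$, uniformly over all weights on $o(n)$ lags. For fixed weights it has a limit if and only if $\mathcal E(a)<\infty$.
2. With first moments only, every non-summable weight sequence fails for some marginal distributions. In this sense the theorem of Betken and Dehling is sharp.
3. For known strictly increasing transformations and Gaussian latent alternatives, the minimax separation rate for $\sum a_h\operatorname{dcov}(h)$ is $\sqrt{\mathcal E(a)}/n$, for all weights on the first $n/9$ lags.

The third result is a time series counterpart of the separation rates in Gaussian sequence models with unequal variances (Laurent, Loubes and Marteau, 2012). Its lower bound uses Ingster's random-sign method; see Ingster and Suslina (2003). The additional work lies in realizing the alternatives as stationary processes with prescribed long-memory marginals.

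Section 2 states the results. Section 3 reduces the approximation theorem to auxiliary statements, and Section 4 gives examples. The remaining proofs are in the appendix.

## 2 Main results

### 2.1 Notation and approach

Let $X_i=G_1(\xi_i)$ and $Y_i=G_2(\eta_i)$, where $(\xi_i)$ and $(\eta_i)$ are stationary Gaussian processes with mean 0 and variance 1. The first assumption is in force throughout.

**Assumption 1.** The autocovariances and the spectral density of $\xi$ satisfy $\rho_\xi(k)\sim c_\xi k^{-D_\xi}$ as $k\to\infty$ and $f_\xi(\lambda)\ge c|\lambda|^{D_\xi-1}$ on $[-\pi,\pi]$, with $c_\xi,c>0$ and $D_\xi\in(0,1)$. The same holds for $\eta$, and $\delta=D_\xi+D_\eta-1>0$.

**Assumption 2.** $\mathrm EX_1^2$ and $\mathrm EY_1^2$ are finite, and neither $\mathrm E(\xi_1\mid X_1)$ nor $\mathrm E(\eta_1\mid Y_1)$ is almost surely zero.

Fractional Gaussian noise and invertible FARIMA processes have covariances and spectral densities of the required form. The last part of Assumption 2 is a Hermite rank one condition, and it holds for all non-constant monotone transformations. Constants $c,C>0$ may depend on the model, but never on $n$ or the weights.

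Let $\operatorname{dcov}_n(h)$ be the distance covariance of the empirical distribution of the $n$ pairs $(X_i,Y_{i+h})$, with indices taken modulo $n$. Betken and Dehling omit the last $h$ pairs from the joint characteristic function. We keep them so that the integrand's first factor vanishes on the axes, where $s^{-2}t^{-2}$ is not integrable.

Let $\mathcal A_H$ be the set of non-zero, non-negative sequences $(a_h)_{h\ge0}$ that vanish for $h\ge H$. For $a\in\mathcal A_n$ put $A=\sum a_h$ and
$$T_n(a)=n\sum_ha_h\operatorname{dcov}_n(h),\qquad \bar d_n=\sum_{h=0}^{n-1}\operatorname{dcov}_n(h),\qquad W_n(a)=T_n(a)-A\bar d_n .$$
Thus $W_n$ centres each term $n\operatorname{dcov}_n(h)$ by its average over all cyclic lags.

Let $\mathbb H$ be the real Hilbert space of functions $f\in L^2(\mathbb R,s^{-2}ds)$ with $f(-s)=\overline{f(s)}$. Define $U,V:\mathbb R\to\mathbb H$ by
$$U(x)(s)=e^{\mathrm isG_1(x)}-\mathrm Ee^{\mathrm isX_1},\qquad V(y)(t)=e^{\mathrm itG_2(y)}-\mathrm Ee^{\mathrm itY_1},$$
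and write $\|U\|_p^p=\mathrm E\|U(\xi_1)\|^p$. Since $\int|e^{\mathrm isx}-1|^2s^{-2}ds=2\pi|x|$, Assumption 2 gives $\|U\|_4,\|V\|_4<\infty$. Expand in Hermite polynomials:
$$U=\sum_{p\ge1}\phi_p\,\mathrm{He}_p/\sqrt{p!},\qquad V=\sum_{q\ge1}\psi_q\,\mathrm{He}_q/\sqrt{q!}.$$
Assumption 2 also gives $\phi_1\ne0$ and $\psi_1\neq0$. Let $Z_{pq}$, $p,q\ge1$, be independent centred stationary Gaussian sequences with covariances
$$\kappa_{pq}(m)=\sum_{k\in\mathbb Z}\rho_\xi(k)^p\rho_\eta(k+m)^q,$$
and set
$$Z(h)=\sum_{p,q\ge1}Z_{pq}(h)\,\phi_p\otimes\psi_q,\qquad W(a)=\sum_ha_h\big(\|Z(h)\|^2-\mathrm E\|Z(h)\|^2\big).$$
For $D_\xi,D_\eta>1/2$, this $Z$ is the limit process of Betken and Dehling. A Riemann sum argument gives
$$\kappa_{11}(m)\sim c_\xi c_\eta\,|m|^{-\delta}\int_{\mathbb R}|x|^{-D_\xi}|1+x|^{-D_\eta}dx.\tag{1}$$
So $Z$ is long-range dependent *as a function of the lag*, although the statistic has the usual normalization at each single lag. This is the origin of the energy.

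### 2.2 Main theorems

**Theorem 2.1.** *Let $\xi$ and $\eta$ be independent, and let Assumption 2 hold.*

*(i) $\mathrm E|W_n(a)|\le C\sqrt{\mathcal E(a)}$ for all $n\geq 2$ and all $a\in\mathcal A_{\lfloor n/2\rfloor}$.*

*(ii) If $H_n=o(n)$, then*
$$\sup_{a\in\mathcal A_{H_n}}\ \sup_{x\in\mathbb R}\big|\mathrm P(W_n(a)\le x)-\mathrm P(W(a)\le x)\big|\longrightarrow0 .$$

Now fix a non-zero, non-negative sequence $a$ and integers $H_n\to\infty$ with $H_n\le n/2$. Write $a^{(n)}_h=a_h1_{\{h<H_n\}}$.

**Corollary 2.2.** *Let Assumption 2 hold.*

*(i) If $\xi,\eta$ are independent and $\mathcal E(a)<\infty$, then the series $W(a)$ converges in $L^2$, and $W_n(a^{(n)})\to W(a)$ in distribution.*

*(ii) If $\xi,\eta$ are independent, $\mathcal E(a)=\infty$ and $H_n=o(n)$, then $|W_n(a^{(n)})-c_n|\to\infty$ in probability for all constants $c_n$.*

*(iii) If $(\xi_i,\eta_i)$ is stationary and ergodic, $\mathcal E(a)<\infty$, and $a_h\operatorname{dcov}(h)>0$ for some $h$, then $W_n(a^{(n)})\to\infty$ in probability.*

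The subsampling theorem of Betken and Dehling (2021, Theorem 2.4) covers every statistic with a non-degenerate limit. Under its additional conditions, it therefore supplies critical values in case (i).

**Corollary 2.3.** *Let $\xi,\eta$ be independent and let Assumption 2 hold. Take $a_h=1_{\{h<H_n\}}$ with $H_n\to\infty$ and $H_n=o(n)$. Then $W_n(a)/\sqrt{\operatorname{Var}W(a)}$ converges in distribution. The limit is standard normal if $D_\xi+D_\eta\ge3/2$. It is the standardized Rosenblatt law with self-similarity index $1-\delta$ if $D_\xi+D_\eta<3/2$.*

Under first moments alone, no extension of this kind exists.

**Theorem 2.4.** *Let $\xi,\eta$ be independent and $\sum a_h=\infty$. There are non-decreasing $G_1,G_2$ with $\mathrm E|X_1|,\mathrm E|Y_1|<\infty$ such that $T_n(a^{(n)})-c_n$ is not tight for any constants $c_n$. The same statement holds with $W_n$ in place of $T_n$.*

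The last theorem concerns all tests. A *Gaussian coupling* is a jointly stationary and jointly Gaussian process $(\xi,\eta)$ whose two components have the given laws. Fix $\alpha\in(0,1/2)$. Let $r_n(a)$ be the infimum of all $r>0$ for which some test based on $n$ observations rejects

- with probability at most $\alpha$ under independence, and
- with probability at least $1-\alpha$ under every Gaussian coupling with $\sum a_h\operatorname{dcov}(h)\ge r$.

The test may depend on $G_1,G_2,\rho_\xi$ and $\rho_\eta$.

**Theorem 2.5.** *Let $G_1,G_2$ be strictly increasing and let Assumption 2 hold. There are $c,C>0$, depending also on $\alpha$, such that for all $n\ge9$ and all $a\in\mathcal A_{\lfloor n/9\rfloor}$,*
$$c\,\frac{\sqrt{\mathcal E(a)}}n\le r_n(a)\le C\,\frac{\sqrt{\mathcal E(a)}}n .$$

**Remark.** For fixed weights truncated at $n/9$, the rate $1/n$ is thus attainable if and only if the energy is finite. The lower bound holds a fortiori when the model is unknown. The upper bound serves to show that it is sharp, and uses cross-covariances of the latent series. We do not claim that $W_n$ attains it over all couplings. The case $\delta\le0$ and non-convergent slowly varying factors are not treated.

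### 2.3 A covariance inequality for Hilbert space-valued functions

The maps $U$ and $V$ are not smooth, even for Gaussian data. The following inequality lets us replace them by polynomials, uniformly in the weights. It is related to the moment bounds of Taqqu (1977) and Bardet and Surgailis (2013), but does not require small correlations. Its proof borrows the interpolation across cuts used in cluster expansions (Brydges, 1986).

**Proposition 2.6.** *Let $(\xi_i)$ be a Gaussian family with standard marginals whose finite covariance matrices have all eigenvalues at least $\nu>0$. Let $U,U'$ be centred Hilbert space-valued functions and $K_{ij}=\langle U(\xi_i),U'(\xi_j)\rangle$. For arbitrary indices $i_1,\dots,i_4$,*
$$|\operatorname{Cov}(K_{i_1i_2},K_{i_3i_4})|\le C_\nu\|U\|_4^2\|U'\|_4^2\sum_{\mathcal G}\prod_{\{s,t\}\in\mathcal G}|\operatorname{Cov}(\xi_{i_s},\xi_{i_t})| .$$
*The sum runs over the graphs on $\{1,2,3,4\}$ with no isolated vertex and at least one edge between $\{1,2\}$ and $\{3,4\}$.*

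## 3 Outline of proofs and auxiliary results

In this section $\xi$ and $\eta$ are independent. Write $u=D_\xi$, $v=D_\eta$ and $\mathcal E=\mathcal E(a)$. For $k\in\mathbb Z_n$ let $\langle k\rangle$ be one plus the cyclic distance from $k$ to 0, and let $g_s(k)=\langle k\rangle^{-s}$. Cyclic distance never exceeds ordinary distance, so $|\operatorname{Cov}(\xi_i,\xi_j)|\le Cg_u(i-j)$. Splitting the sum at $\langle k\rangle=2\langle m\rangle$ gives
$$\sum_kg_u(k)g_v(k+m)\le Cg_\delta(m).\tag{2}$$
The same bound holds on $\mathbb Z$. Put
$$\varepsilon_n=\frac1n\sum_{k=1}^nk^{-2\delta},\qquad \omega=\frac{A^2\varepsilon_n}{\mathcal E}.$$
The sequence $\varepsilon_n$ decreases, and $\varepsilon_n\ge\max(n^{-2\delta},n^{-1})$. Its order is $n^{-2\delta}$, $n^{-1}\log n$ or $n^{-1}$ according as $\delta<1/2$, $\delta=1/2$ or $\delta>1/2$. The main error terms below are controlled by $\omega$.

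**Lemma 3.1.** *If $a\in\mathcal A_H$, then $\mathcal E(a)\ge A^2\varepsilon_H/2$. Hence $\omega\le2$ for $H\le n$, and $\omega\to0$ uniformly on $\mathcal A_{H_n}$ if $H_n=o(n)$.*

Write $Z^{U,V}$ for the process $Z$ built from arbitrary centred $U,V$, always with the same $Z_{pq}$.

**Lemma 3.2.** *For finitely supported weights,*
$$\operatorname{Var}\sum_ha_h\langle Z^{U,V}(h),Z^{U',V'}(h)\rangle\le C\mathcal E\,\big(\|U\|_2\|U'\|_2\|V\|_2\|V'\|_2\big)^2 .$$
*Under Assumption 2, $\operatorname{Var}W(a)\ge c\,\mathcal E$, and $\mathrm P(|W(a)-x|\le t\sqrt{\mathcal E})\le C\sqrt t$ for all $x$ and all $t>0$.*

Let $S(h)=n^{-1/2}\sum_iU(\xi_i)\otimes V(\eta_{i+h})$, and let $\bar S$ be its average over $h\in\mathbb Z_n$. Then $n\operatorname{dcov}_n(h)=\|S(h)-\bar S\|^2$. For $a\in\mathcal A_{\lfloor n/2\rfloor}$ put $b_h=a_h-A/n$, $h\in\mathbb Z_n$. By Lemma 3.1,
$$\sum b_h=0,\qquad\sum|b_h|\le2A,\qquad\sum_{h,h'}|b_hb_{h'}|\,g_\delta(h-h')^2\le C\mathcal E.\tag{3}$$
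For $K_{ij}=\langle U(\xi_i),U'(\xi_j)\rangle$ and $L_{ij}=\langle V(\eta_i),V'(\eta_j)\rangle$ define
$$Q(K,L)=\frac1n\sum_{h,i,j\in\mathbb Z_n}b_hK_{ij}L_{i+h,j+h}.$$
With $U'=U$ and $V'=V$ we obtain the decomposition
$$W_n(a)=Q(K,L)-2\Big\langle\sum_hb_hS(h),\bar S\Big\rangle .$$
The Hermite expansions and (2) give $|\mathrm E\langle S(h),S(h')\rangle|\le Cg_\delta(h-h')$. Hence $\mathrm E\|\bar S\|^2\le Cn^{-\delta}$, and by (3) and the Cauchy–Schwarz inequality $\mathrm E\|\sum b_hS(h)\|^2\le CA\sqrt{\mathcal E}$. Therefore
$$\mathrm E|W_n(a)-Q(K,L)|\le C\omega^{1/4}\sqrt{\mathcal E}.\tag{4}$$
Two propositions deal with $Q$. A tilde denotes centring by the expectation.

**Proposition 3.3.** *If $U,U',V,V'$ are centred and have $L^4$-norms at most 1, then*
$$\mathrm EQ(K,L)^2\le C\mathcal E,\qquad \mathrm E\big(Q(K,L)-Q(\tilde K,\tilde L)\big)^2\le C\omega\mathcal E .$$

**Proposition 3.4.** *Let $U=U'$ and $V=V'$ be centred polynomials with coefficients in $\mathbb H$, and build $W(a)$ from them. Let $a\in\mathcal A_{H_n}$ depend on $n$, with $H_n=o(n)$. Then the bounded Lipschitz distance between the laws of $Q(K,L)/\sqrt{\mathcal E}$ and $W(a)/\sqrt{\mathcal E}$ tends to 0.*

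*Proof of Theorem 2.1.* Part (i) follows from (4) and Proposition 3.3.

For (ii), take any sequence of weights in $\mathcal A_{H_n}$. Polynomials are dense in Gaussian $L^4$, so we can approximate $U$ and $V$ within $\tau$ in $L^4$ by centred polynomials. The form $Q$ is linear in each of $U,U',V,V'$. By Proposition 3.3 and Lemma 3.2, the replacement changes $Q/\sqrt{\mathcal E}$ and $W(a)/\sqrt{\mathcal E}$ by at most $C\tau$ in $L^2$. Apply Proposition 3.4 and (4), and let $\tau\to0$. The bounded Lipschitz distance between the laws of $W_n(a)/\sqrt{\mathcal E}$ and $W(a)/\sqrt{\mathcal E}$ then tends to 0. The last bound of Lemma 3.2 turns this into uniform convergence of the difference of distribution functions. ∎

## 4 Examples

Assumption 2 holds in these examples. Statements about $r_n$ refer to the setting of Theorem 2.5.

**Power weights.** Let $a_h=(1+h)^{-\beta}$. The block $2^j\le h<2^{j+1}$ has energy of order $2^{2j(1-\beta)}\varepsilon_{2^j}$. The total energy is at least the sum of the block energies. Since the kernel is positive definite, $\sqrt{\mathcal E}$ is subadditive. It follows that
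$$\mathcal E(a)<\infty\iff\beta>\max\{1/2,\ 2-D_\xi-D_\eta\}.$$
Harmonic weights are always admissible. The critical exponent approaches the summability exponent 1 as $\delta\downarrow0$.

**Lacunary weights.** The criterion depends on where the weights sit. On the lags $2^j$ the kernel has bounded row sums, so square summability is necessary and sufficient for every $\delta$.

**Equal weights.** For $a_h=1_{\{h<H\}}$ with $H\to\infty$ and $H=o(n)$ we obtain:

| $D_\xi+D_\eta$ | order of $r_n(a)$ | null limit of standardized $W_n$ |
|---|---|---|
| $(1,3/2)$ | $H^{2-D_\xi-D_\eta}/n$ | Rosenblatt |
| $3/2$ | $\sqrt{H\log H}/n$ | normal |
| $(3/2,2)$ | $\sqrt H/n$ | normal |

For river discharges, Betken and Dehling take $D_\xi=D_\eta\approx0.6$. At these values the limit is not normal, and no test improves on the rate $H^{0.8}/n$.

**The random centring is needed even for binary data.**

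**Proposition 4.1.** *Let $\xi,\eta$ be independent fractional Gaussian noises with $D_\xi=D_\eta=D\in(2/3,1)$, and let $G_1=G_2=1_{(1,\infty)}$. Take $H_n=\lfloor n/2\rfloor$ and $a_h=(1+h)^{-\beta}$ with $\max\{1/2,2-2D\}<\beta<1-D/2$. Then $W_n(a^{(n)})$ converges in distribution, but $T_n(a^{(n)})-c_n$ is not tight for any constants $c_n$.*

## Appendix: Proofs

### Proof of Proposition 2.6

Normalize $\|U\|_4=\|U'\|_4=1$. If all indices coincide, Hölder's inequality suffices. Otherwise there are $d\ge2$ distinct indices, with multiplicities $m_1,\dots,m_d$. Regard the covariance as a function $F(R)$ of their correlation matrix, on the convex set $\mathcal R$ of correlation matrices with $R\succeq\nu I$.

Let $M=\operatorname{diag}(m_s)$. The matrix $M^{1/2}RM^{1/2}$ has trace 4 and eigenvalues at least $\nu$, so $R^{-1}\succeq M/(4-\nu)$. Hence the $N(0,R)$ density and its derivatives in $R$ up to order five are bounded by
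$$C\prod_{s\le d}\exp(-m_sz_s^2/8-cz_s^2).$$
The functions $\|U(z)\|e^{-z^2/8}$ and $\|U'(z)\|e^{-z^2/8}$ have bounded norm in $L^4(dz)$. By Hölder's inequality in each variable, $F$ and its derivatives up to order five are bounded on $\mathcal R$.

Consider the five cuts of $\{1,2,3,4\}$ given by $J=\{1\},\{2\},\{3\},\{4\},\{1,2\}$. Call a cut *proper* if no index value occurs on both sides. For each proper $J$, multiply all correlations across it by $t_J\in[0,1]$. Each such operation is a convex combination of the matrix with its block-diagonal part, so the result $R(t)$ lies in $\mathcal R$.

If some $t_J=0$, then $F(R(t))=0$, by independence and centring. So $F(R)$ is the integral over the unit cube of the mixed derivative of $F(R(t))$ in all the $t_J$. By the chain rule, each term of this derivative is at most $C$ times a product of absolute correlations along edges that together cross every proper cut. Every other cut is crossed by an edge with correlation 1. Adding those edges gives a graph of the stated kind. ∎

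### Proof of Lemma 3.1

For $m\le H$, cover $\{0,\dots,H-1\}$ by at most $2H/m$ disjoint intervals of length $m$. The Cauchy–Schwarz inequality gives $\sum_{|h-h'|<m}a_ha_{h'}\ge A^2\min(m,H)/(2H)$, and this is trivial for $m>H$. Thus
$$\mathcal E=\sum_{m\ge1}\big(m^{-2\delta}-(m+1)^{-2\delta}\big)\sum_{|h-h'|<m}a_ha_{h'}\ge\frac{A^2}{2H}\sum_{m=1}^Hm^{-2\delta}.$$
So $\omega\le2\varepsilon_n/\varepsilon_H$, and the remaining claims follow from the order of $\varepsilon_n$. ∎

### Proof of Lemma 3.2

By (2), $|\kappa_{pq}(m)|\le C(1+|m|)^{-\delta}$ uniformly in $p,q$. The cross-covariance operator of $Z^{U,V}(h)$ and $Z^{U',V'}(h')$ therefore has Hilbert–Schmidt norm at most
$$C(1+|h-h'|)^{-\delta}\|U\|_2\|U'\|_2\|V\|_2\|V'\|_2 .$$
Isserlis' formula gives the upper bound.

Next, $\operatorname{Var}W(a)$ is twice the squared Hilbert–Schmidt norm of the covariance operator of $(\sqrt{a_h}Z(h))_h$. This operator dominates that of the component $p=q=1$, so
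$$\operatorname{Var}W(a)\ge2\|\phi_1\|^4\|\psi_1\|^4\sum_{h,h'}a_ha_{h'}\kappa_{11}(h-h')^2 .$$
By (1), the right side controls the terms of $\mathcal E$ with $|h-h'|>h_0$, for some fixed $h_0$. The other terms sum to at most $(2h_0+1)\sum a_h^2$. They are controlled too, since $\kappa_{11}(0)=\lim n^{-1}\operatorname{tr}(R_\xi R_\eta)>0$. Here $R_\xi,R_\eta$ are the $n\times n$ covariance matrices, whose eigenvalues are bounded below by Assumption 1.

Finally, a quadratic polynomial $P$ in Gaussian variables satisfies $\mathrm P(|P|\le t\|P\|_{L^2})\le C\sqrt t$ with an absolute constant (Carbery and Wright, 2001). This passes to $L^2$-limits and applies to $W(a)-x$. ∎

### Proof of Proposition 3.3

For $g=g_u$ define
$$M^1_u=g(i-k)g(j-l),\qquad M^2_u=g(i-l)g(j-k),$$
$$M^3_u=g(i-j)g(k-l)\sum_{x\in\{i,j\},\,y\in\{k,l\}}g(x-y).$$
A graph on four vertices with no isolated vertex contains a perfect matching or a star. A star contributes at most $CM_u^3$, because $\min\{g(i-k),g(i-l)\}\le2g(k-l)$. Proposition 2.6 therefore gives
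$$|\operatorname{Cov}(K_{ij},K_{kl})|\le C(M_u^1+M_u^2+M_u^3).\tag{5}$$
Also $|\mathrm EK_{ij}|\le Cg_u(i-j)$ by the Hermite expansion. The same bounds hold for $L$ with $v$ in place of $u$. Put
$$\Sigma_{st}=\frac1{n^2}\sum_{i,j,k,l}M_u^s(i,j,k,l)\,M_v^t(i+h,j+h,k+h',l+h').$$
We claim that
$$\Sigma_{11},\Sigma_{22}\le Cg_\delta(h-h')^2,\qquad\Sigma_{st}\le C\varepsilon_n\ \text{ for all other }(s,t).\tag{6}$$
The first bound is (2). If $s\ne t$, bound the last factor of $M^3$ by 4. The two matchings form a four-cycle whose edges alternate between $g_u$ and $g_v$. Summing over two opposite vertices by (2) leaves
$$Cn^{-2}\sum_{x,y}g_\delta(x-y+m)g_\delta(x-y+m')\le C\varepsilon_n$$
for certain shifts $m,m'$. For $\Sigma_{33}$, fix $j-i$ and $l-k$. By (2), the product of the two last factors sums over $i,k$ to at most $Cn$. Since $g_{1+\delta}$ has bounded sum, $\Sigma_{33}\le C/n$. This proves (6).

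By independence, (3), (5) and (6), $\mathrm EQ(\tilde K,\tilde L)^2\le C(\mathcal E+A^2\varepsilon_n)\le C\mathcal E$.

For the other terms put $\mu_{ij}=\sum_hb_h\mathrm EL_{i+h,j+h}$, so that $Q(K,\mathrm EL)=n^{-1}\sum\mu_{ij}K_{ij}$ and $|\mu_{ij}|\le CAg_v(i-j)$. By stationarity, $x\mapsto\mathrm EL_{x,x+k}$ is constant on $\mathbb Z_n$ outside a set of fewer than $\langle k\rangle$ points. Since $\sum b_h=0$, this constant cancels, and $\sum_i|\mu_{i,i+k}|\le CA\langle k\rangle g_v(k)$. Hence
$$\frac1n\sum_{i,j}|\mu_{ij}|\,g_u(i-j)\le CAn^{-\delta}.\tag{7}$$
This bounds $|Q(\mathrm EK,\mathrm EL)|$. In $\mathrm EQ(\tilde K,\mathrm EL)^2$, the term $M^3_u$ contributes at most $CA^2n^{-2\delta}$ by (7). The terms $M_u^1,M_u^2$ form alternating four-cycles with the bounds on $\mu_{ij}\mu_{kl}$, and contribute at most $CA^2\varepsilon_n$. The term $Q(\mathrm EK,\tilde L)$ is symmetric. ∎

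### Proof of Proposition 3.4

We use moments and separate regular from irregular diagrams, as in Breuer and Major (1983). For Wick products and the diagram formula see Janson (1997). Recall that $\omega\to0$.

*Step 1: reduction to Wick products.* The product formula reads
$$\mathrm{He}_p(\xi_i)\mathrm{He}_{p'}(\xi_j)=\sum_{r}r!\binom pr\binom{p'}r\operatorname{Cov}(\xi_i,\xi_j)^r:\!\xi_i^{p-r}\xi_j^{p'-r}\!: .$$
Let $K^\diamond$ and $L^\diamond$ keep only the terms with $r=0$. The covariances of $K^\diamond$ are bounded by $C(M_u^1+M_u^2)$, and those of $\tilde K-K^\diamond$ by $CM_u^3$. By (6) and Proposition 3.3, replacing $(K,L)$ by $(K^\diamond,L^\diamond)$ changes $Q$ by $O(\sqrt{\omega\mathcal E})$ in $L^2$. By (6), so does the subsequent replacement of $b$ by $a$. Call the result $Q^\diamond$.

Represent $\xi_i$ and $\eta_i$ by unit vectors $e_i$ and $e_i'$ of an isonormal process, and put
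$$f_{pq}(h)=(n\,p!\,q!)^{-1/2}\sum_ie_i^{\otimes p}\otimes e_{i+h}'^{\otimes q}.$$
Then $Q^\diamond$ is a fixed finite linear combination of multiple Wiener integrals of the tensors
$$F=\sum_ha_h\,f_{pq}(h)\otimes f_{p'q'}(h),\qquad p,q,p',q'\ge1 .$$
We call the two groups of slots the *halves* of $F$. By (2), $|\langle f_{pq}(h),f_{pq}(h')\rangle|\le Cg_\delta(h-h')$, so $\|F\|\le C\sqrt{\mathcal E}$.

*Step 2: operator norms.* Dividing the slots of a tensor into two groups turns it into an operator. Suppose that the slots of $f_{pq}(h)$ are divided into two non-empty groups. Then one group contains a $\xi$-slot and the other contains an $\eta$-slot. The two Gram matrices, indexed by $i$, have absolute row sums at most $Cn^{1-u}$ and $Cn^{1-v}$. Hence
$$\|f_{pq}(h)\|_{\rm op}\le Cn^{-1/2}n^{1-(u+v)/2}=Cn^{-\delta/2}.$$

Now divide the slots of $F$ so that at least one half is split. If both are split, then $\|F\|_{\rm op}\le CAn^{-\delta}$. If one is not, we may pass to the adjoint and assume that it lies on the output side. Expanding $F^*F$ gives
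$$\|F\|_{\rm op}^2\le Cn^{-\delta}\sum_{h,h'}a_ha_{h'}g_\delta(h-h')\le Cn^{-\delta}A\sqrt{\mathcal E}.$$
In both cases
$$\|F\|_{\rm op}\le C\omega^{1/4}\sqrt{\mathcal E}.\tag{8}$$

*Step 3: diagrams.* The $k$-th moment of $Q^\diamond$ is a finite sum of complete contractions of $k$ tensors $F$, with no pairing inside a tensor. Pairing a $\xi$-slot with an $\eta$-slot gives zero. Call a pairing *regular* if each half is paired entirely with one other half. The regular pairings sum to the $k$-th moment of
$$W^*=\sum_ha_h\big(\|N(h)\|^2-\mathrm E\|N(h)\|^2\big),$$
where $N$ is centred Gaussian with the covariances of $S$.

We show that every other pairing contributes $o(\mathcal E^{k/2})$. By the Cauchy–Schwarz inequality, it suffices to find two tensors whose contraction along all their common pairs has norm $o(\mathcal E)$.

Suppose first that some half of a tensor $F$ is paired with at least two different tensors, and let $F'$ be one of them. The slots paired with $F'$ split that half. By (8), the contraction has norm at most $\|F\|_{\rm op}\|F'\|=o(\mathcal E)$.

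Otherwise each half is paired with a single tensor. By irregularity, a half of some $F$ is paired with both halves of some $F'$. Then all slots of $F'$ are paired with $F$, and there are two possibilities.

- *The other half of $F$ is paired with a third tensor.* By (2), contracting $F'$ with one $f_{pq}(h)$ gives a number of size at most $Cn^{-1/2}\sum_{h'}a_{h'}g_\delta(h-h')^2$. So the contraction of $F$ and $F'$ has norm at most $Cn^{-1/2}\mathcal E$.
- *The other half of $F$ is also paired with $F'$.* Let $i,j$ and $k,l$ be the summation indices of the halves of $F$ and $F'$. The $\xi$-pairs form a bipartite graph on these four vertices with no isolated vertex, so they contain a perfect matching. So do the $\eta$-pairs. If the two matchings differ, (6) gives the bound $CA^2\varepsilon_n=C\omega\mathcal E$. If they agree, a further pair links the two matched couples. Fix the index differences within the couples and sum this further factor first. With (2), this gives $Cn^{-\min(u,v)}\mathcal E$.

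*Step 4: the covariances.* Let $0\le h,h'<H_n\le n/4$ and $m=h'-h$. Different Hermite components of $S$ are uncorrelated. The covariance of the $(p,q)$-components of $S(h)$ and $S(h')$ is
$$\frac1n\sum_{i,k\in\mathbb Z_n}\operatorname{Cov}(\xi_i,\xi_{i+k})^p\operatorname{Cov}(\eta_{i+h},\eta_{i+k+h'})^q .$$
For $|k|\le n/4$, the summand equals $\rho_\xi(k)^p\rho_\eta(k+m)^q$ for all but $|k|+|k+m|$ values of $i$. The exceptions contribute at most
$$\frac Cn\sum_k\big(\langle k\rangle+\langle k+m\rangle\big)g_u(k)g_v(k+m)\le Cn^{-\delta}.$$
The terms with $|k|>n/4$ contribute $O(n^{-\delta})$, both here and in $\kappa_{pq}(m)$.

So the covariance operators of $(\sqrt{a_h}N(h))_h$ and $(\sqrt{a_h}Z(h))_h$ differ by $O(An^{-\delta})=o(\sqrt{\mathcal E})$ in Hilbert–Schmidt norm. For $k\ge2$, the $k$-th cumulants of $W^*$ and $W(a)$ are $2^{k-1}(k-1)!$ times the traces of the $k$-th powers of these operators. They therefore differ by $o(\mathcal E^{k/2})$.

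Thus each moment of $Q^\diamond/\sqrt{\mathcal E}$ differs from that of $W(a)/\sqrt{\mathcal E}$ by $o(1)$. The latter variables are centred Gaussian quadratic forms with bounded variance, so they have a uniformly bounded exponential moment. Every subsequence has a further subsequence along which they converge, with all moments, to a moment-determinate law. Along it, $Q^\diamond/\sqrt{\mathcal E}$ has the same limit. ∎

### Proof of Corollary 2.2

(i) The energy of $(a_h1_{\{h\ge m\}})$ tends to 0 as $m\to\infty$. By Lemma 3.2 and Theorem 2.1(i), the lags $h\ge m$ are negligible in $W(a)$, and also in $W_n(a^{(n)})$ uniformly in $n$. Theorem 2.1(ii) applies to the lags $h<m$.

(ii) Here $\mathcal E(a^{(n)})\to\infty$. Combine Theorem 2.1(ii) with the last bound of Lemma 3.2.

(iii) Let $\hat K(k)=n^{-1}\sum_iK_{i,i+k}$, and define $\hat L$ likewise. Then
$$\bar d_n\le\frac1n\sum_h\|S(h)\|^2=\sum_k\hat K(k)\hat L(k).$$
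By (5), $\mathrm E\sum_k\hat K(k)^2\le C\sum_kg_u(k)^2$, and similarly for $\hat L$. These bounds involve only the marginal processes. Both are $o(n)$, and one is bounded because $\max(u,v)>1/2$. Hence $\mathrm E\bar d_n=o(\sqrt n)$.

Since $A^2\le n\sum a_h^2\le n\mathcal E(a)$, we get $A\bar d_n=o_P(n)$. The ergodic theorem in $\mathbb H$ and $\mathbb H\otimes\mathbb H$ gives $\operatorname{dcov}_n(h)\to\operatorname{dcov}(h)$ in probability, since the $h$ wrapped pairs are negligible. So $W_n(a^{(n)})\ge n\,(a_h\operatorname{dcov}(h)+o_P(1))$. ∎

### Proof of Corollary 2.3

By Theorem 2.1(ii) it suffices to treat $W(a)$. With $H=H_n$, its variance has order $H^2\varepsilon_H$. The covariance operator of $(Z(h))_{h<H}$ has operator norm $O(H^{1-\delta})$. For $\delta\ge1/2$ this is $o(H\sqrt{\varepsilon_H})$, and diagonalization and Lyapunov's theorem give the normal limit.

Let $\delta<1/2$. Applying (2) with one exponent slightly increased gives $|\kappa_{pq}(m)|\le C(1+|m|)^{-\delta'}$ for some $\delta'>\delta$ and all $(p,q)\ne(1,1)$. As in Lemma 3.2, it follows that
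$$W(a)=\|\phi_1\|^2\|\psi_1\|^2\sum_{h<H}\big(Z_{11}(h)^2-\kappa_{11}(0)\big)+o_{L^2}(H^{1-\delta}).$$
For a stationary Gaussian sequence with covariances asymptotic to $cm^{-\delta}$, $\delta<1/2$, the standardized sum of squares converges to the Rosenblatt law with index $1-\delta$ (Taqqu, 1975). By (1) this applies to $Z_{11}$. ∎

### Proof of Theorem 2.4

For $m\ge2$ choose $t_m$ with $\mathrm P(\xi_1>t_m)=1/m$, and put $G^m=m1_{(t_m,\infty)}$. For non-negative $x\in\ell^1$, the function $G_x=\sum x_mG^m$ is finite and non-decreasing, and $\mathrm EG_x(\xi_1)=\sum x_m$. Moreover,
$$|G_x(z)-G_x(z')|=\sum_mx_m|G^m(z)-G^m(z')| .$$

Let $\Theta_n(G_1,G_2)$ denote either of the two statistics. The empirical distance covariance is bilinear in the two distance matrices (Székely, Rizzo and Bakirov, 2007). Hence $\Theta_n(G_x,G_y)=\sum x_my_{m'}\Theta_n(G^m,G^{m'})$. Let $\Theta_n'$ be computed from an independent copy of $(\xi,\eta)$, and define
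$$\Lambda_n(x,y)=\sum_{m,m'}x_my_{m'}(\Theta_n-\Theta_n')(G^m,G^{m'}).$$
Since $\operatorname{dcov}_n(h)\le Cn^{-2}\sum|X_i|\sum|Y_j|$, each $\Lambda_n$ is a continuous bilinear map from $\ell^1\times\ell^1$ to $L^1$. It is therefore continuous into the space $L^0$ of random variables with convergence in probability, whose bounded sets are the tight ones.

Suppose that the assertion fails. Then $(\Lambda_n(x,y))_n$ is tight for all non-negative $x,y$, and hence for all $x,y$. By the Banach–Steinhaus theorem, a pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is uniformly bounded on the unit ball (Rudin, 1991, Theorems 2.4 and 2.6). Applying it in each argument shows that
$$\{(\Theta_n-\Theta_n')(G^m,G^{m'}):n,m,m'\}\ \text{ is tight.}\tag{9}$$

Since $\rho_\xi(k)\log k\to0$, the points $i/n\le 1$ with $\xi_i>t_n$ converge to a unit rate Poisson process (Leadbetter, Lindgren and Rootzén, 1983, Chapters 4 and 5). The same holds for $\eta$. Take $G_1=G^n$. With limiting probability $e^{-1}$ all $X_i$ vanish, and then $\Theta_n=0$. With the same limiting probability, exactly one $X_i$ is non-zero. On that event, for $G_2=G^{m'}$,
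$$n\operatorname{dcov}_n(h)=4\pi^2m'\big(1_{\{\eta_{i+h}>t_{m'}\}}-\hat p\big)^2,$$
where $\hat p$ is the fraction of indices $j\le n$ with $\eta_j>t_{m'}$. Let $A=\sum_{h<H_n}a_h$, which tends to infinity.

For $T_n$ take $m'=2$. Then $\hat p\to1/2$, so $T_n\ge A$ with probability bounded away from 0.

For $W_n$ take $m'=n$. With probability bounded away from 0, there is also exactly one $j$ with $\eta_j>t_n$, and $(j-i)\bmod n\ge H_n$. Then $W_n=-4\pi^2A(1-2/n)$.

In both cases (9) is contradicted. ∎

### Proof of Theorem 2.5

Let $\gamma(h)=\operatorname{Cov}(\xi_1,\eta_{1+h})$. The Hermite expansions give $\operatorname{dcov}(h)=\|\sum_p\gamma(h)^p\phi_p\otimes\psi_p\|^2$. The function $x\mapsto\|\sum_px^{p-1}\phi_p\otimes\psi_p\|$ is continuous on $[-1,1]$. It is positive at 0 by Assumption 2, and elsewhere because injective transformations preserve dependence. We may therefore replace $\sum a_h\operatorname{dcov}(h)$ by $\|\gamma\|_a^2=\sum a_h\gamma(h)^2$, and assume that $\xi$ and $\eta$ are observed. Write $\hat x(\lambda)=\sum_jx_je^{-\mathrm ij\lambda}$. Indices in this proof are not cyclic.

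**Lower bound.** Let $\ell(\lambda)=\max(|\lambda|,1/n)$ on $[-\pi,\pi]$, and measure distances between frequencies on the circle. If $x$ is supported on $n$ consecutive integers and $s\in(0,1)$, then
$$\ell(\lambda)^{s-1}|\hat x(\lambda)|^2\le C\int\frac n{1+n|\lambda-\mu|}\,\ell(\mu)^{s-1}|\hat x(\mu)|^2d\mu .\tag{10}$$
Indeed, $|\hat x|^2$ is reproduced by the de la Vallée Poussin kernel, which is bounded by $Cn(1+n|\cdot|)^{-2}$, and $\ell(\mu)\le\ell(\lambda)(1+n|\lambda-\mu|)$.

*The alternatives.* The sequence $k_j=(1+|j|)^{-\delta}(1-|j|/n)_+$ is convex and non-increasing for $j\ge0$. Pólya's criterion and Abel summation give $0\le\hat k\le C\ell^{\delta-1}$. For a small $\theta>0$ and independent random signs $\sigma_h$, put
$$t_h=\theta n^{-1/2}\mathcal E^{-1/4}\sqrt{a_h}\,\sigma_h,\qquad\gamma_\sigma=k*t,\qquad\chi_\sigma=\frac{\hat k\,\hat t}{2\pi\sqrt{f_\xi f_\eta}} .$$
The sequence $\gamma_\sigma$ is the cross-covariance of a Gaussian coupling whenever $|\chi_\sigma|\le1$, because the spectral density matrix is then positive semidefinite. Assumption 1 gives $|\chi_\sigma|^2\le C\ell^{\delta-1}|\hat t|^2$.

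Set $\Xi_\sigma=n\int\ell^{2\delta-2}|\hat t|^4$. By (10) and the Cauchy–Schwarz inequality, $\sup|\chi_\sigma|^4\le C\Xi_\sigma$. Since $\mathrm E|\hat t|^4\le3(\sum t_h^2)^2$ and $\int\ell^{2\delta-2}\le Cn\varepsilon_n$,
$$\mathrm E\,\Xi_\sigma\le C\theta^4\omega\le C\theta^4 .$$
Next, $\|\gamma_\sigma\|_a^2$ is a positive semidefinite quadratic form in the signs. Its mean is
$$\theta^2n^{-1}\mathcal E^{-1/2}\sum a_ha_{h'}k_{h-h'}^2\ge\theta^2\sqrt{\mathcal E}/(4n),$$
and its second moment is at most three times the squared mean. By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal S$ of sign vectors, of probability at least $1/24$, on which
$$\|\gamma_\sigma\|_a^2\ge\theta^2\sqrt{\mathcal E}/(8n),\qquad\Xi_\sigma\le C\theta^4 .$$
For small $\theta$ we have $|\chi_\sigma|\le1/2$ on $\mathcal S$.

*Canonical correlations.* Let $\Gamma_\sigma=R_\xi^{-1/2}\,(\gamma_\sigma(j-i))_{i,j\le n}\,R_\eta^{-1/2}$. The map
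$$J_\xi x=\sqrt{f_\xi}\sum_j(R_\xi^{-1/2}x)_je^{\mathrm ij\lambda}$$
is an isometry from $\mathbb C^n$ into $L^2[-\pi,\pi]$, and $\Gamma_\sigma=J_\xi^*\chi_\sigma J_\eta$. By (10) with $s=u$,
$$\sup_{\|x\|=1}|J_\xi x(\lambda)|^2\le Cnf_\xi(\lambda)\ell(\lambda)^{1-u}.$$
So $\operatorname{tr}(J_\xi^*gJ_\xi)\le Cn\int gf_\xi\ell^{1-u}$ for every function $g\ge0$. We also have $\Gamma_\sigma\Gamma_\sigma^\top\preceq J_\xi^*|\chi_\sigma|^2J_\xi$ and $|\chi_\sigma|^2f_\xi\ell^{1-u}\le C\hat k|\hat t|^2$. Therefore
$$\operatorname{tr}\Gamma_\sigma\Gamma_\sigma^\top\le Cn\int\hat k|\hat t|^2,\qquad\operatorname{tr}(\Gamma_\sigma\Gamma_\sigma^\top)^2\le\operatorname{tr}(J_\xi^*|\chi_\sigma|^4J_\xi)\le C\Xi_\sigma.\tag{11}$$

Write $\operatorname{tr}\Gamma_\sigma\Gamma_{\sigma'}^\top=\sigma^\top B\sigma'$. The first bound in (11) holds for all real vectors $\sigma$, so
$$0\preceq B\preceq C\theta^2\mathcal E^{-1/2}\big(\sqrt{a_ha_{h'}}\,k_{h-h'}\big)_{h,h'} .$$
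Hence $\|B\|_{\rm HS}\le C\theta^2$. Replacing the signs by standard normal variables increases the exponential moment, so $\mathrm Ee^{2\sigma^\top B\sigma'}\le\det(I-4B^2)^{-1/2}$ for independent $\sigma,\sigma'$. Together with $\mathrm Ee^{\sigma^\top B\sigma'}\ge1$, this gives $\mathrm E(e^{\sigma^\top B\sigma'}-1)^2\le C\theta^4$.

*The likelihood ratio.* Let $\mathcal L_\sigma$ be the likelihood ratio of the $n$ observations against independence. For $\sigma,\sigma'\in\mathcal S$, a Gaussian integral gives
$$\mathrm E_0\mathcal L_\sigma\mathcal L_{\sigma'}=\det(I-\Gamma_\sigma\Gamma_{\sigma'}^\top)^{-1}\le\exp\big(\sigma^\top B\sigma'+\|\Gamma_\sigma\Gamma_{\sigma'}^\top\|_{\rm HS}^2\big).$$
By (11), the last term in the exponent is at most $C\theta^4$. The average $\mathcal L$ of $\mathcal L_\sigma$ over $\mathcal S$ thus satisfies
$$\mathrm E_0\mathcal L^2\le e^{C\theta^4}(1+24^2C\theta^2).$$
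The two error probabilities of any test against this mixture sum to at least $1-\frac12(\mathrm E_0\mathcal L^2-1)^{1/2}$. This exceeds $2\alpha$ for a small $\theta$ that does not depend on $n$ or $a$. The lower bound follows.

**Upper bound.** Let $m=\lfloor n/9\rfloor$ and $w_k=(1-|k|/m)_+$. For $|h|\le4m$ put $P_h=m^{-1/2}\sum_{i=4m+1}^{5m}\xi_i\eta_{i+h}$. Its variance under independence is $s^2=\sum w_k\rho_\xi(k)\rho_\eta(k)$. For any non-negative weights $a$ on $|h|<4m$, set $\Psi(a)=\sum a_h(P_h^2-s^2)$. Under every Gaussian coupling,
$$\mathrm E\Psi(a)=m\|\gamma\|_a^2+\Delta(a),\qquad\Delta(a)=\sum_{h,k}a_hw_k\gamma(h+k)\gamma(h-k).$$

*The variance.* The covariance matrix $\Sigma$ of the data satisfies $\Sigma\preceq2\Sigma_0$, where $\Sigma_0$ is its value under independence. So $P_h=N^\top O^\top M_hON$, where $N$ is standard normal, $\|O\|_{\rm op}^2\le2$, and the symmetric matrices $M_h$ represent $P_h$ under independence.

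The covariance matrix of $(P_h)$ is thus at most four times its null value in the semidefinite order. By (2), the covariance matrix of $(\sqrt{a_h}P_h)$ has Hilbert–Schmidt norm at most $C\sqrt{\mathcal E(a)}$. By Hölder's inequality for traces, the joint fourth cumulants of the $P_h$ are bounded by $C\max_h\operatorname{tr}M_h^4$. This trace is an alternating four-cycle sum, and is at most $C\varepsilon_m$ as in (6). Lemma 3.1 gives $A^2\varepsilon_m\le16\,\mathcal E(a)$. Treating the linear and quadratic terms in $P_h-\mathrm EP_h$ separately, we obtain
$$\operatorname{Var}\Psi(a)\le C\big(\mathcal E(a)+\sqrt{\mathcal E(a)}\;m\|\gamma\|_a^2\big).\tag{12}$$

*The bias.* Dependence at lags with little weight can make $\Delta(a)$ large and negative. To detect it, we add a second statistic with weights $a_h^*=(1-|h|/4m)_+$, for which $\mathcal E(a^*)\le Cm^2\varepsilon_m$. In terms of the cross-spectral density,
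$$\Delta(a^*)=\iint f_{\xi\eta}(\lambda)f_{\xi\eta}(\mu)\,\hat a^*(\lambda+\mu)\,\hat w(\lambda-\mu)\,d\lambda\,d\mu .$$
Both $\hat a^*$ and $\hat w$ are non-negative, and $|f_{\xi\eta}|^2\le f_\xi f_\eta$. Using $2|xy|\le|x|^2+|y|^2$ we get
$$|\Delta(a^*)|\le2\pi\int f_\xi f_\eta\sum_ka_k^*w_ke^{2\mathrm ik\lambda}\,d\lambda\le\sum_ka_k^*w_k\kappa_{11}(2k)\le Cm^{1-\delta}\le Cm\sqrt{\varepsilon_m}.$$
The trigonometric sum is non-negative, and the second inequality is Fatou's lemma applied to the Fejér means of $f_\xi$. For the given weights $a\in\mathcal A_m$,
$$|\Delta(a)|\le A\sum_{|k|\le2m}\gamma(k)^2\le2A\|\gamma\|_{a^*}^2 .$$

*The test.* Reject if $\Psi(a^*)>C_1m\sqrt{\varepsilon_m}$ or $\Psi(a)>C_1\sqrt{\mathcal E(a)}$. By (12) and Chebyshev's inequality, the level is at most $\alpha$ for large $C_1$.

If $\|\gamma\|_{a^*}^2\ge C_2\sqrt{\varepsilon_m}$ with $C_2$ large, the first condition holds with probability at least $1-\alpha$. Otherwise $|\Delta(a)|\le2C_2A\sqrt{\varepsilon_m}\le3C_2\sqrt{\mathcal E(a)}$ by Lemma 3.1. The second condition then holds with probability at least $1-\alpha$ as soon as $m\|\gamma\|_a^2\ge C_3\sqrt{\mathcal E(a)}$ with $C_3$ large. ∎

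### Proof of Proposition 4.1

The energy is finite, so $W_n(a^{(n)})$ converges. Suppose that $T_n(a^{(n)})-c_n$ is tight. Then so is $A\bar d_n-c_n$, where $A\asymp n^{1-\beta}$ and $An^{-D/2}\to\infty$. Put $Q_0=n^{-1}\sum_h\|S(h)\|^2$. Then $Q_0-\bar d_n=\|\bar S\|^2=o_P(n^{-D/2})$, because $\delta>D/2$. So $n^{D/2}Q_0$ differs from a deterministic sequence by $o_P(1)$.

Now $Q_0$ is $Q(K,L)$ with $b_h\equiv1/n$. The variance estimates in the proof of Proposition 3.3 still apply, except for (7). Without (7), the $M^3$ terms contribute $O(n^{-D})$. Since $\varepsilon_n=o(n^{-D})$, the variables $n^{D/2}(Q_0-\mathrm EQ_0)$ are bounded in $L^2$. They must therefore tend to 0 in $L^{3/2}$. The sample mean $\bar\xi$ is Gaussian with variance $n^{-D}$, so $\operatorname{Cov}(Q_0,\bar\xi)=o(n^{-D})$.

On the other hand, $K_{ij}=2\pi(X_i-p)(X_j-p)$ with $p=\mathrm P(\xi_1>1)<1/2$. All latent correlations are positive. Hence $\mathrm EL_{ij}\ge0$, and $\mathrm P(\xi_j>1\mid\xi_i=1)\ge p$ for $i\ne j$. Gaussian integration by parts then gives $\operatorname{Cov}(K_{ij},\bar\xi)\ge0$. Keeping only the terms $K_{ii}=2\pi((1-2p)X_i+p^2)$, we find
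$$\operatorname{Cov}(Q_0,\bar\xi)\ge c\operatorname{Var}\bar\xi=cn^{-D},$$
a contradiction. ∎
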